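# Bilevel Policies under Repairable Faults: Trading Memory and Search for Skill Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurate learned low-level (LL) skills must be for a bilevel policy to finish a long task. We assume a simulator of the high-level (HL) model, an HL policy whose fault-free expected horizon is at most $T$, and skills that fail with conditional probability at most $\varepsilon$, in ways that a bounded number of HL actions can repair. We turn any such policy into a controller that tolerates a constant fault rate, with no assumption of goal independence.

We then determine what this tolerance costs. Consider reversible models with $b\to\infty$ actions per state, one-action repairs, fixed $\varepsilon<1/2$ and polynomially many skill calls. A black-box controller with $\mu$ bits of memory and $Q$ simulator queries per call needs, and can achieve,

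$$\mu+\log Q=(1+o(1))\,\frac{\log b\,\log T}{\log\frac{1-\varepsilon}{\varepsilon}}.$$

Every split between memory and search is attainable. For explicit polynomial-time reversible models, efficient memoryless controllers can always tolerate a constant fault rate if and only if satisfiability of $N$-input circuits is decidable in randomised time $2^{O(\sqrt N)}$ times a polynomial in the circuit size. Under stated hardness assumptions, they need a polynomially vanishing fault rate in one fixed STRIPS domain, and in random Lights Out puzzles with uniformly random slips.

## 1 Introduction

Long tasks give imperfect skills many opportunities to fail. We ask what an agent must remember or compute to finish such tasks anyway.

Chen, Hofmann, Klassen and McIlraith [1] propose bilevel policies $(\pi^{\rm hl},\pi^{\rm ll})$. A symbolic policy selects an HL action from the current abstract state and goal, and a learned neural policy executes it. Their BISON system keeps no plan and no history. It responds to a disturbance by querying its rules again. Their generalisation theorem concerns the HL policy alone, while they report that failures often arise in LL execution. This leaves open how accurate the LL policy must be as the horizon grows, and whether a memoryless HL policy can compensate for its errors.

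A union bound asks for an error rate of order $1/T$ over $T$ skill calls. A policy that is correct from every state can still be fragile, because one fault may send it back to the beginning of its work. On the other hand, when every action and fault can be undone in one step, a shortest-path policy is memoryless and tolerates any error rate below $1/2$. The difficulty is therefore computational: we are given *some* efficient policy and want an efficient robust one.

Our contributions are as follows.

- **A general controller.** Given a simulator and repairable faults, we make any HL policy fault tolerant (Theorem 1). The policy only has to work on its own fault-free trajectories. For one-action repairs and small $\varepsilon$, each additional action of lookahead or of memory multiplies the reliable horizon by order $1/\varepsilon$.
- **An exact trade-off.** For black-box controllers on reversible models with growing branching, the cost of this controller is optimal, including the leading constant (Theorem 2 and Corollary 2). This result uses no complexity assumption.
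- **A characterisation for explicit models.** On polynomial-time reversible models, efficient memoryless tolerance of a constant fault rate is equivalent to a subexponential satisfiability algorithm. Under the randomised exponential time hypothesis, efficient controllers need $\Theta(\log^2 n)$ bits of memory in the worst case on instances of size $n$ (Theorem 3).
- **Concrete hard cases.** Under the same hypothesis, the obstruction to memoryless control occurs for a three-rule policy in a fixed STRIPS domain (Theorem 4). Under a sparse decoding assumption, it occurs with purely random slips (Theorem 5).

## 2 Related Work

**Bilevel policies and imitation learning.** The guarantees for goal regression in [1, 2] assume bounded goal independence and execution that follows the HL model. Classical imitation bounds grow with the product of error rate and horizon [3], also when the expert can recover from mistakes [4]. We use the HL model to construct the recovery behaviour. Pushkin and Abbe [5] study unrecovered errors empirically in history-free execution by language models.

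**Fault tolerance.** Fault-tolerant planning usually bounds the number of faults and solves a contingent problem [6, 7]. Resilient control synthesis treats explicitly listed Markov decision processes [8]. Tolerating a constant error rate by undoing mistakes is a classical idea from noisy search and interactive coding [9, 10], and we do not claim it. Our controller combines it with rollout [11], with plan monitoring by suffixes [12], and with inf-convolution of a Lyapunov function, which Clarke et al. [13] use to build feedback laws. What is new, to our knowledge, is the exchange rate between accuracy, memory and search, together with its optimality.

**Limits of reactive policies.** Compact and fast universal plans need not exist for hard planning problems [14]. Liberatore [15] uses one-way functions to separate time-indexed from next-state plan representations. One-wayness also underlies our Theorem 2. In our hard instances, however, a simple and efficient reactive policy is *given*, and all the hardness comes from faults. Indexical policies [16, 17] add finitely many modes and object registers. When executed one action at a time, they carry $O(\log n)$ bits, so our lower bounds cover them.

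## 3 Problem Statement

Logarithms are binary unless written $\ln$.

**HL models.** An HL model has finitely many states, some of which are goals. An action $a$ applicable in state $s$ has a successor distribution $P(\cdot\mid s,a)$. Each state has an ordered list of at most $b\ge2$ applicable deterministic actions, called *repair actions*. A word $w\in[b]^*$ selects repair actions successively by their positions in these lists. We write $s\cdot w$ for the resulting state, when it is defined.

A model is *reversible* if all its actions are repair actions and each can be undone by one action. Its state space is then an undirected graph of degree at most $b$.

**Nominal policies.** An *instance* consists of a model, a deterministic HL policy $\pi$ and an initial state $s_0$. Let $\tau_s$ be the number of steps that $\pi$ takes to reach a goal from $s$ in the model. It is infinite if $\pi$ gets stuck or never arrives. The instance has *horizon* $T\ge1$ if $\mathbb E\,\tau_{s_0}\le T$. We assume nothing else about $\pi$.

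**LL execution.** A *call* runs the LL policy on a commanded HL action until the abstract state changes or a time limit expires. We assume that the labelling function reports the resulting abstract state correctly.

**Definition 1 (Executor).** An *$(\varepsilon,c)$-executor* satisfies the following, conditionally on the whole history, whenever $a$ is commanded in $s$.

1. The call is *faulty* with probability at most $\varepsilon$.
2. Given that it is not faulty, the next state has law $P(\cdot\mid s,a)$. An inapplicable command leaves the state unchanged.
3. A faulty call ends in a state $s'$ from which some word $\rho$ of length at most $c$ leads to $s$ or, if $a$ is deterministic, to its intended successor.

Faults may depend on hidden LL state and are not announced.

**Example 1 (Pick and place).** In the pick and place domain of [1], the following faults have $c=1$: missing a grasp, grasping the wrong object at the current location, dropping the held object there, and moving to the wrong location. Breaking an object is not repairable.

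**Controllers.** A *controller* maps the current HL state and $\mu$ bits of memory to a command and a new memory value, possibly using fresh randomness. It is *memoryless* if $\mu=0$, as in BISON. Working space within a call is unrestricted. The controller knows the numerical parameters, but it knows earlier states, including $s_0$, only through its memory.

A *query* names any state and an action. It returns the state's goal status, its repair actions, the action of $\pi$, and a sampled successor under the named action. A *black-box* controller accesses the instance only through queries, at most $Q\ge1$ per call.

**Problem statement summary.** Given an instance and an unknown $(\varepsilon,c)$-executor, we want to reach a goal within $H$ calls, using little memory and little computation per call.

## 4 Making Bilevel Policies Fault Tolerant

The controller looks for a nearby state from which $\pi$ performs well, and moves towards it. It must avoid targets at the edge of its search radius, since one more fault would put them out of sight. We therefore charge a price that grows exponentially with distance.

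### 4.1 The controller

Fix $\lambda>1$ and a positive integer $B$. Define

$$V(s)=2\,\mathbb E\min(\tau_s,B),\qquad \varphi(d)=\lambda+\lambda^2+\dots+\lambda^d,$$

with $\varphi(0)=0$. The *score* of a word $w$ at $s$ is $V(s\cdot w)+\varphi(|w|)$.

The controller has a search depth $q$. Its memory holds a word $m$ of length at most $\ell$, initially empty.

> **Algorithm 1: one call in state $s$.**
>
> 1. **Form candidates.** List all words $\rho\sigma$ defined at $s$ such that $|\rho|\le q$ and $\sigma$ is a possibly empty suffix of $m$.
> 2. **Evaluate.** Estimate their scores by rollouts of $\pi$ truncated at $B$ steps. Let $w$ have the least estimate.
> 3. **Act.** Command the first action of $w$, or $\pi(s)$ if $w$ is empty.
> 4. **Remember.** Store the last $\min(\ell,|w|)$ letters of $w$.

### 4.2 Reliability over long horizons

**Theorem 1.** *Let an instance have horizon $T$. Let $\delta\in(0,1)$, $c\ge1$ and $\lambda>1$, and suppose that*

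$$\gamma:=1-\varepsilon(1+\lambda+\dots+\lambda^c)>0.$$

*Put $B=\lceil3T/\delta\rceil$. Choose integers $q,\ell\ge0$, with $\ell=0$ or $q\ge c$, such that $r=q+\ell$ satisfies $\lambda^{r+1}\ge B$.*

*Against every $(\varepsilon,c)$-executor, Algorithm 1 reaches a goal within $\lceil2B/\gamma\rceil$ calls with probability at least $1-\delta$. It uses $b^q\,\mathrm{poly}(B,r,\log b,1/\gamma)$ queries per call and at most $\ell\log b+2$ bits of memory. It is memoryless if $\ell=0$.*

The proof, in Appendix A.1, shows that the score of the chosen word decreases in expectation. In a deterministic model one rollout is exact. With $\ell=0$, the controller is then an ordinary deterministic HL policy and can replace $\pi^{\rm hl}$ in the bilevel composition of [1].

**Corollary 1.** *Fix $c$ and $\delta$, and suppose that queries take polynomial time. Each of the following succeeds with probability at least $1-\delta$ in $O(T)$ calls.*

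1. *For fixed $\varepsilon<1/(c+1)$, a controller with $O(\log b\log T)$ bits of memory and time polynomial in $b$, $T$ and the query time.*
2. *For fixed $\varepsilon<1/(c+1)$, a memoryless controller with $b^{O(\log T)}$ queries per call. This is polynomial when $b$ is bounded.*
3. *For fixed $\eta>0$, large $T$ and $\varepsilon=T^{-\eta}$, a memoryless controller with $b^{O(1+1/\eta)}\mathrm{poly}(T)$ queries per call.*

*Proof.* For the first two items, fix $\lambda>1$ with $\gamma>0$. Then $r=O(\log T)$ suffices, and we take $q=c$ or $\ell=0$, respectively. For the third, take $\ell=0$ and $\lambda=(4c\varepsilon)^{-1/c}$, which gives $\gamma\ge3/4-\varepsilon$. ∎

For $c=1$ and $\varepsilon\le1/8$, the last choice of $\lambda$ supports horizons of order $\delta(4\varepsilon)^{-(r+1)}$. The case $r=0$ recovers the union bound.

## 5 Optimality

In this section instances are reversible and $c=1$. A controller *succeeds at rate $\varepsilon$* if, against every $(\varepsilon,1)$-executor, it reaches a goal within $H$ calls with probability at least $1/2$. For $0<\varepsilon<1/2$, put $\theta=(1-\varepsilon)/\varepsilon$. All proofs are in Appendix A.

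### (Q1) Can a different controller use less memory and search?

To leading order, no black-box controller can.

**Theorem 2.** *Let $0<\varepsilon<1/2$, and let $b\ge4$, $H\ge T\ge2$ and $k\ge1$ be integers with*

$$\theta^{k+1}\le\frac{(1-2\varepsilon)(T-1)}{\ln(4H)}.$$

*If a black-box controller succeeds at rate $\varepsilon$ on all reversible instances with branching at most $b$ and horizon $T$, then*

$$2^\mu Q\ge\frac{(b-2)^k}{12H^4}.$$

The hard instance is a long corridor. A short run of faults can push the agent down a chute to an early position, erasing $k$ symbols on the way. The agent can undo the fall only by remembering or rediscovering those symbols.

**Corollary 2 (Exact trade-off).** *Fix $0<\varepsilon<1/2$ and an integer $a\ge2$. Let $H=T^a$ and let $b\to\infty$ as $T\to\infty$. Put*

$$\Lambda=\frac{\log b\,\log T}{\log\theta}.$$

*Among the controllers of Theorem 2, the least value of $\mu+\log Q$ is $(1+o(1))\Lambda$. For each $\alpha\in[0,1]$, it is attained with $\mu\le(\alpha+o(1))\Lambda$ and $\log Q\le(1-\alpha+o(1))\Lambda$.*

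### (Q2) Does reading the model's description help?

A *polynomial family* consists of reversible instances whose models and policies are described by strings. For a description of length $n$, the state length, the query time, $b$ and $T$ are bounded by a fixed polynomial in $n$. A controller is now a randomised algorithm that also receives the description, and $Q$ denotes its running time per call.

The *randomised exponential time hypothesis* (rETH) states that, for some $\kappa_0>0$, no bounded-error algorithm decides $N$-variable 3-SAT in time $O(2^{\kappa_0N})$; see [18].

**Theorem 3.** *For each fixed $0<\varepsilon<1/2$, the following are equivalent.*

1. *Every polynomial family has a memoryless controller that succeeds at rate $\varepsilon$ with $Q,H\le\mathrm{poly}(n)$.*
2. *The same holds with $O(\log n)$ bits of memory allowed.*
3. *Satisfiability of circuits with $N$ inputs and description length $S$ is decidable in bounded-error time $2^{O(\sqrt N)}\mathrm{poly}(S)$.*

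*Moreover, under rETH there are a polynomial family and a constant $\kappa>0$ such that, for every fixed $0<\varepsilon<1/2$, no controller succeeds at rate $\varepsilon$ on all large instances with*

$$\mu+\log(QH)\le\kappa\,\frac{\log^2n}{\log(1/\varepsilon)}.$$

Combine this with Corollary 1. Under rETH and at a constant fault rate, $\Theta(\log^2n)$ bits are necessary in the worst case, and always sufficient, for polynomial $Q$ and $H$. In terms of object registers, a constant number is too few and a logarithmic number is enough.

### (Q3) Does the obstruction occur for first-order rule policies?

**Theorem 4.** *Assume rETH. There are a fixed deterministic STRIPS domain, a policy of three first-order condition-action rules, and a family of reversible problems with horizon $T$ and $O(T)$ objects, with the following properties.*

1. *The policy solves each problem from every reachable state in $O(T)$ steps.*
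2. *For every $a\ge1$ there is $\eta>0$ such that no controller with $\mu\le a\log T$ and $Q,H\le T^a$ succeeds at rate $T^{-\eta}$ on all large problems of the family.*

Corollary 1 handles each fixed $\eta$ in polynomial time without memory. Theorem 4 shows that the degree of the polynomial must diverge as $\eta\to0$.

### (Q4) Does the obstruction require adversarial faults?

Consider *Lights Out* with $n$ lights and $n^2$ switches. A uniformly random matrix $A\in\mathbb F_2^{n\times n^2}$ is given. The state is $y\in\mathbb F_2^n$, initially uniform, and the goal is $0$. Pressing a switch adds the corresponding column of $A$. Independently at each call, the executor *slips* with probability $\varepsilon$ and presses a uniformly random switch instead.

With probability $1-o(1)$ the columns contain a basis. Fix the first one, express $y$ in it, and press the first switch with a nonzero coefficient. This memoryless policy solves every state in at most $n$ fault-free steps.

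**Assumption 1 (Sparse decoding).** For every $g$ there is $K$ such that, for all large $n$, no circuit of size $n^g$ distinguishes the following with advantage $n^{-g}$:

- $(A,z)$, where $z$ is a sum of $K$ independently and uniformly chosen columns of $A$;
- $(A,z)$, where $z$ is uniform and independent of $A$.

This is a decision form of the conjectured hardness of learning sparse parities from few examples. See [19] for the learning problem and [20] for pseudorandomness from syndrome decoding.

**Theorem 5.** *Under Assumption 1, for every $a\ge1$ there is $\eta>0$ such that the following holds. At any slip rate $\varepsilon\ge n^{-\eta}$, every controller with $\mu\le a\log n$ and $Q,H\le n^a$ solves random Lights Out with probability $o(1)$.*

By Corollary 1, $O(\log^2n)$ bits suffice to solve the same puzzles with probability $0.99$ for large $n$, in polynomial time and $O(n)$ presses, at any fixed $\varepsilon<1/2$.

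## 6 Discussion, Limitations, and Conclusion

When faults are repairable, a symbolic world model lets skills of fixed accuracy support arbitrarily long tasks. The controller must be able to reconstruct the deepest excursion that faults are likely to cause. For one-action repairs, that excursion has length about $\log T/\log\theta$, and each step carries $\log b$ bits. In the black-box worst case, every one of these bits must be stored or searched for. A memoryless HL layer therefore has a quasi-polynomial worst-case cost, which a short stored repair sequence removes.

**Limitations.** Theorem 1 assumes correct labels, a simulator for modelled randomness, and a fault bound that holds after every history. We do not bound the number of demonstrations needed to learn such an executor. The exact constant is proved only for black-box controllers with one-action repairs, and the bounds for explicit models are conditional. They concern particular hard families. In other domains, possibly including the benchmarks of [1], the nominal policy may already be robust.

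## Appendix A: Theory

### A.1 The controller

**Lemma 1.** *If $s$ is not a goal and $V(s)<B$, then $\pi(s)$ is applicable, and its successor $s'$ satisfies $\mathbb E V(s')\le V(s)-1$.*

*Proof.* If $\pi$ were stuck at $s$, we would have $V(s)=2B$. So we can couple $\tau_s=1+\tau_{s'}$, which gives

$$\min(\tau_{s'},B)=\min(\tau_s,B)-1+\mathbf 1[\tau_s>B].$$

Also $\Pr(\tau_s>B)\le V(s)/(2B)<1/2$. Take expectations and multiply by two. ∎

**Proof of Theorem 1.** Let $s_i$ be the state after $i$ calls, $w_i$ the word chosen there, and $X_i$ its true score. Let $X_i^*$ be the least true score of a candidate, and put

$$\Delta_i=\min(X_i,B)-\min(X_i^*,B).$$

*Estimation.* There are at most $M=2(\ell+1)b^q$ candidates. Use $R=\lceil32B^2\ln(2M)/\gamma^2\rceil$ independent rollouts for each. Every sample of $V$ lies in $[0,2B]$. By the maximal form of Hoeffding's inequality, the largest estimation error has expectation at most $B\sqrt{2\ln(2M)/R}\le\gamma/4$. Since $\Delta_i$ is at most twice that error,

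$$\mathbb E[\Delta_i\mid\text{history before }w_i\text{ is chosen}]\le\gamma/2.\tag{1}$$

The query bound follows from the values of $M$ and $R$. The memory bound holds because at most $2b^\ell$ words can be stored.

*A reference word.* Suppose that $s_i$ is not a goal and $X_i<B$. Condition on the history including $w_i$. We define a word $v$ at $s_{i+1}$ whose score $Y$ satisfies

$$\mathbb E Y\le X_i-\gamma.\tag{2}$$

After a fault, $\rho$ denotes the repair word from Definition 1. Note that $\gamma=1-\varepsilon-\varepsilon\varphi(c)$.

Suppose first that $d=|w_i|\ge1$, and let $w^-$ be $w_i$ without its first letter. Without a fault, take $v=w^-$. After a fault, take $v=\rho w_i$ or $v=\rho w^-$, according to the state that $\rho$ restores. In each case the endpoint is still $s_i\cdot w_i$. The score falls by $\lambda^d$ without a fault and rises by at most $\lambda^d\varphi(c)$ after one. Hence

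$$\mathbb E Y-X_i\le\lambda^d\bigl(-(1-\varepsilon)+\varepsilon\varphi(c)\bigr)=-\gamma\lambda^d\le-\gamma.$$

Suppose next that $w_i$ is empty, so that $X_i=V(s_i)$. Without a fault, take $v$ empty. By Lemma 1 its expected score is at most $X_i-1$. After a fault, take $v=\rho$. Its endpoint is $s_i$ or the deterministic successor under $\pi$, and by Lemma 1 both have $V\le X_i$. So its score is at most $X_i+\varphi(c)$. Averaging gives (2) again.

*Short reference words are candidates.* Suppose that $|v|\le r$. If $\ell=0$, every such word is a candidate. Otherwise write $v=\rho'w'$, where $|\rho'|\le c\le q$ and $w'$ is a suffix of $w_i$. If $|w'|\le\ell$, then $w'$ is a suffix of the stored word. If $|w'|>\ell$, then $v$ ends with the stored word of length $\ell$, preceded by at most $r-\ell=q$ letters. In both cases $v$ is a candidate, so $X^*_{i+1}\le Y$.

If instead $|v|>r$, then $Y\ge\lambda^{r+1}\ge B$. Thus in all cases

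$$\min(X_{i+1},B)\le Y+\Delta_{i+1}.\tag{3}$$

*Stopping.* Put $Z_i=\min(X_i,B)+\gamma i/2$. Stop when $s_i$ is a goal, or $X_i\ge B$, or $i=\lceil2B/\gamma\rceil$. By (1)–(3), the stopped process is a nonnegative supermartingale. The empty word is a candidate, so $\mathbb E Z_0\le2T+\gamma/2\le3T$. If the process stops outside a goal, then $Z_i\ge B$. By Markov's inequality this has probability at most $3T/B\le\delta$. ∎

### A.2 Corridors and chutes

**Definition 2 (Corridor system).** A *corridor system* of length $n\ge2$ and depth $L$ is an undirected graph built as follows.

- It has *cells* $(z,t)$, where $z$ ranges over a finite set of levels and $-n\le t\le n$. Each $(z,t)$ with $t<n$ is adjacent to $(z,t+1)$. Runs start at a cell with $t=0$, and the cells with $t=n$ are the goals.
- Each cell $(z,t)$ with $0<t<n$ is the *top* of a connected graph called a *chute*. The chute contains exactly one other cell, its *bottom*, of the form $(z',-t)$. Top and bottom are at distance $L$ within the chute.
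- The chutes are pairwise disjoint, and there are no other vertices or edges.

The *downhill executor* acts at every chute state except the bottom. With probability $\varepsilon$ it ignores the command and moves to a fixed neighbour that is closer to the bottom within the chute. Otherwise, and at all other states, it obeys. This is an $(\varepsilon,1)$-executor.

A *climb* is a segment of a run that goes from the bottom of a chute to its top and visits no cell in between.

**Lemma 2.** *Let $0<\varepsilon<1/2$ and suppose that*

$$\theta^L\le\frac{(1-2\varepsilon)(n-1)}{\ln(4H)}.\tag{4}$$

*Against the downhill executor, any controller reaches a goal within $H$ calls without a climb with probability at most $1/4$.*

*Proof.* Consider a *trial* that starts at the top of a chute. Let $D$ be the distance to the bottom within the chute, and set $D=L+1$ if the run leaves the chute through the top. The trial starts at $D=L$ and ends when $D\in\{0,L+1\}$, which happens almost surely.

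In each step, $D$ falls by one with probability at least $\varepsilon$, and it never rises by more than one. Since $\varepsilon\theta+(1-\varepsilon)/\theta=1$, the process $\theta^{-D}$ is a bounded submartingale. Let $p$ be the conditional probability that the trial ends at the bottom. Optional stopping gives $\theta^{-L}\le p+\theta^{-L-1}$, so

$$p\ge(1-\theta^{-1})\theta^{-L}\ge(1-2\varepsilon)\theta^{-L}\ge\frac{\ln(4H)}{n-1}.$$

Let $E_i$ be the event that the run is at some cell $(z,0)$ at time $i$ and then reaches a goal before visiting any cell with $t\le0$ again. On $E_i$ the run visits each of $(z,1),\dots,(z,n-1)$. The first visit to each after time $i$ starts a trial. These trials do not overlap, and none of them ends at the bottom. Hence $\Pr(E_i)\le e^{-\ln(4H)}=1/(4H)$.

In a successful run without a climb, the last visited cell with $t\le0$ must have $t=0$. So $E_i$ occurs for some $i<H$, and a union bound finishes the proof. ∎

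### A.3 The black-box lower bound

**Proof of Theorem 2.** Put $n=T$ and $\Sigma=[b-2]$, and let $f$ be a permutation of $\Sigma^k$. States are triples $(z,t,w)$ with $z\in\Sigma^k$, $|t|\le n$ and $w\in\Sigma^{\le k}$. The word $w$ is empty unless $-n<t<0$. The cells are the states with empty $w$. There are three kinds of edge:

- $(z,t,\emptyset)\sim(z,t+1,\emptyset)$;
- $(z,-t,w)\sim(z,-t,wx)$, for $0<t<n$, $|w|<k$ and $x\in\Sigma$;
- $(z,t,\emptyset)\sim(f(z),-t,z)$, for $0<t<n$.

This is a corridor system with $L=k+1$ and degree at most $b$. The nominal policy deletes the last letter of $w$, or moves right if $w$ is empty. From $(z_0,0,\emptyset)$ it takes $T$ steps. Each query, and each step of the downhill executor, can be simulated with at most one evaluation of $f$.

Choose $f$ and $z_0$ independently and uniformly, and put $z_j=f^j(z_0)$. Each $z_j$ is uniform and independent of $f$. By Lemma 2, a successful controller completes a climb within $H$ calls with probability at least $1/4$.

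Let $p_f(z,t,m)$ be the probability that a run started at $(z,-t,\emptyset)$ with memory $m$ begins with a climb of at most $H$ steps. Such a climb ends at level $f^{-1}(z)$. Simulating it therefore inverts $f$ at $z$ using at most $H(Q+1)$ evaluations.

An algorithm making $u$ evaluations inverts a uniform permutation at an independent point with probability at most $(u+1)/|\Sigma|^k$. To see this, count its output as one more evaluation, and note that the answers at distinct points are sampled uniformly without replacement. Thus, for fixed $j,t,m$,

$$\mathbb E\,p_f(z_j,t,m)\le\frac{H(Q+1)+1}{|\Sigma|^k}\le\frac{3HQ}{|\Sigma|^k}.$$

Before the first climb, the level of successive cells changes only by applying $f$. So the first climb starts at a level $z_j$ with $j<H$. The pair of state and memory is a Markov chain given $f$. Summing over the starting time and over $j$, $t$ and $m$ gives

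$$\frac14\le H\cdot H\cdot n\cdot2^\mu\cdot\frac{3HQ}{(b-2)^k}.$$

Since $n\le H$, the theorem follows. ∎

**Proof of Corollary 2.** Theorem 2 applies with $k=\log_\theta T-O(\log\log T)$. Since $b\to\infty$, we have $\log(b-2)=(1-o(1))\log b$ and $\log H=o(\Lambda)$. This gives the lower bound.

For the upper bound, fix $1<\lambda<\theta$. Then $\gamma=1-\varepsilon(1+\lambda)$ is a positive constant. Apply Theorem 1 with $\delta=1/2$, $r=\lceil\log_\lambda B\rceil$ and $\ell=\min(\lfloor\alpha r\rfloor,r-1)$. It needs $O(T)\le H$ calls, and

$$\mu\le\alpha r\log b+2,\qquad\log Q\le(1-\alpha)r\log b+O(\log b+\log T).$$

Both error terms are $o(\Lambda)$. Let $\lambda$ tend to $\theta$ sufficiently slowly. ∎

### A.4 Explicit models

A *lock* is a rooted tree of depth at most $k$, in which some nodes at depth $k$ are marked as *keys*. Its instance of length $n$ has states $(t,v)$, where $|t|\le n$ and $v$ is a node. The node must be the root unless $0<|t|<n$. The edges are the corridor edges between roots, the tree edges at each fixed $t$, and an edge $(t,v)\sim(-t,v)$ for every key $v$.

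The nominal policy moves to the parent, or moves right at a root. It reaches the goal $(n,\mathrm{root})$ in $n$ steps from the initial state $(0,\mathrm{root})$, and in at most $2n+k$ steps from any state. If a key exists, the instance is a corridor system with one level and $L=2k+1$.

**Lemma 3.** *Let $\varepsilon\le1/4$ be a power of two, and let (4) hold with $L=2k+1$. Suppose that a key exists and that a controller succeeds at rate $\varepsilon$. Then a key can be found with probability at least $2/3$ by simulating at most $5n2^\mu H^2$ calls.*

*Proof.* By Lemma 2, a climb occurs within $H$ calls with probability at least $1/4$. There are at most $H$ starting times. So for some bottom cell and some memory value, the run from that pair begins with a climb of at most $H$ steps with probability at least $1/(4H)$.

A climb visits a key in the lower tree before it leaves that tree. Until then, the only faults are moves to the parent, which can be simulated without knowing a key.

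Run $5H$ simulations from every pair of bottom cell and memory value. End a simulation when it finds a key, returns to a cell, exceeds $H$ calls, or exceeds the controller's time bound. All simulations miss the keys with probability at most $e^{-5/4}<1/3$. ∎

**Proof of Theorem 3.** Clearly 1 implies 2.

*2 implies 3.* Consider the following family. The length $n$ is a power of two, and $k\le\log n$. The lock is the complete $n$-ary tree of depth $k$. Its keys are the leaves accepted by a circuit $C$ of description length at most $n$, which reads at most $k\log n$ bits. Writing $n$ in unary makes this a polynomial family with description length $\Theta(n)$.

Let $\varepsilon'$ be the power of two in $(\varepsilon/2,\varepsilon]$. Success at rate $\varepsilon$ implies success at rate $\varepsilon'$. Put

$$k(n)=\left\lfloor\frac{\log n}{8\log(1/\varepsilon')}\right\rfloor.$$

For large $n$ we have $(1/\varepsilon')^{2k+1}\le n^{3/8}$. So (4) holds at rate $\varepsilon'$ whenever $\log H=O(\log^2n)$.

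Given $C$ with $N$ inputs and description length $S$, choose the least sufficiently large power of two $n\ge S$ with $k(n)\log n\ge N$. Then $n\le S\cdot2^{O(\sqrt N)}$. Under statement 2, Lemma 3 decides satisfiability with one-sided error in time $\mathrm{poly}(n)$.

*3 implies 1.* Use Algorithm 1 with $\ell=0$, $\delta=1/2$ and a fixed rational $\lambda\in(1,\theta)$. Then $r=O(\log n)$, so candidates have encodings of $N=O(\log^2n)$ bits. The model is deterministic, so their scores are rationals computable exactly in polynomial time.

Statement 3 decides in polynomial time whether some candidate with a given prefix of its encoding has score at most a given value. Binary search and prefix search then find a minimiser. Amplify so that the total error probability per call is at most $\gamma/(2B)$, and use the empty word if the output is not a candidate. Since $\Delta_i\le B$, inequality (1) holds. This is the only property of the selection step used in the proof of Theorem 1.

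*The quantitative bound.* Apply the reduction from "2 implies 3" to a 3-CNF on $N$ variables. Its size is polynomial in $N$, so the constraint $n\ge S$ is eventually inactive. Put $\Lambda'=\log^2n/\log(1/\varepsilon)$. Minimality of $n$ and the bound $\log(1/\varepsilon')\le2\log(1/\varepsilon)$ give $\Lambda'\le(16+o(1))N$.

A controller within the stated budget would therefore decide 3-SAT in time

$$2^\mu H^2Q\,\mathrm{poly}(n)\le2^{(2\kappa+o(1))\Lambda'}\le2^{(32\kappa+o(1))N}.$$

For $\kappa<\kappa_0/32$ this contradicts rETH. ∎

**Proof of Theorem 4.** We use the following consequence of rETH, obtained from the reductions of [18, 21]. For every $g$ there is $h$ such that $h$-Clique on $n$-vertex graphs has no bounded-error algorithm running in time $O(n^g)$.

Take a simple graph on $n$ vertices and $h\ge2$ with $k=h+\binom h2\le n$. The objects are the vertices, the positions $-n,\dots,n$ and the counters $0,\dots,k$. The static facts are:

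- $\mathit{vertex}(v)$ and $\mathit{edge}(u,v)$, describing the graph;
- $\mathit{next}(t,t+1)$, and $\mathit{mirror}(t,-t)$ for $0<|t|<n$;
- $\mathit{first}(0)$ and $\mathit{last}(k)$, for counters;
- $\mathit{slot}(j-1,j)$ for $1\le j\le h$;
- $\mathit{check}(j-1,j,x,y)$ for $h<j\le k$, where $(x,y)$ runs through the pairs $1\le x<y\le h$ as $j$ increases.

The initial fluents are $\mathit{at}(0)$ and $\mathit{pc}(0)$, and the goal is $\mathit{at}(n)$. Each schema below is parameterised by the variables in its row.

| Schema | Precondition | Delete | Add |
|---|---|---|---|
| right | at(t), next(t,t′), pc(j), first(j) | at(t) | at(t′) |
| left | at(t), next(t′,t), pc(j), first(j) | at(t) | at(t′) |
| flip | at(t), mirror(t,t′), pc(j), last(j) | at(t) | at(t′) |
| set | at(t), mirror(t,t′), pc(i), slot(i,j), vertex(v) | pc(i) | pc(j), val(j,v) |
| unset | pc(j), slot(i,j), val(j,v) | pc(j), val(j,v) | pc(i) |
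| test | pc(i), check(i,j,x,y), val(x,u), val(y,v), edge(u,v) | pc(i) | pc(j) |
| untest | pc(j), check(i,j,x,y) | pc(j) | pc(i) |

The reachable states form a lock instance. A node of the lock is a valuation of $\mathit{pc}$ and $\mathit{val}$, and the keys are the ordered $h$-cliques.

The three rules map the preconditions of *unset*, *untest* and *right* to those actions. Exactly one ground rule applies in each reachable non-goal state. The rules implement the nominal policy of the lock, with $T=n$, which proves the first claim.

Fix $a$. With $\mu\le a\log n$ and $Q,H\le n^a$, the procedure of Lemma 3 runs in time $O(n^g)$ for some $g$ that depends only on $a$. Choose $h$ as above for this $g$, and put $\eta=1/(4(2k+1))$. Let $\varepsilon'$ be the power of two in $(n^{-\eta}/2,n^{-\eta}]$. Then $(1/\varepsilon')^{2k+1}=O(n^{1/4})$, so (4) holds for large $n$. A controller succeeding at rate $n^{-\eta}$ would decide $h$-Clique in time $O(n^g)$, a contradiction. ∎

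### A.5 Random slips

**Proof of Theorem 5.** We choose $g$ below, depending only on $a$. Take $K$ from Assumption 1 and put $\eta=1/(2K)$. For the analysis, let runs continue after they reach $0$.

Put $D=\lfloor n/(2\log(n^2+1))\rfloor$. For every $A$, at most $(n^2+1)^D\le2^{n/2}$ states lie within $D$ presses of $0$. From a uniform state independent of $A$, the goal is therefore reached within $D$ calls with probability at most $2^{-n/2}$.

A *burst* is a block of $K$ consecutive slips. If the goal is reached within $H$ calls, at least one of the following events occurs.

1. The goal is reached within the first $D$ calls.
2. Some window of $D$ calls among the first $H$ contains no burst.
3. A burst ends at some time $i\le H$, and the state is $0$ at some time in $[i,i+D]$.

The first event has probability at most $2^{-n/2}$. The second has probability at most $H(1-\varepsilon^K)^{\lfloor D/K\rfloor}$, which is $o(1)$ because $\varepsilon^K\ge n^{-1/2}$.

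For the third, let $G(A,y,m)$ be the probability of visiting $0$ within $D$ calls from state $y$ and memory $m$. Fix $i$ and condition on a burst ending at $i$. Then $y_i=y_{i-K}+z$, where $z$ is a sum of $K$ columns whose indices are uniform and independent of $(A,y_{i-K})$. The law of $(A,y_{i-K})$ is unchanged by the conditioning. Whatever the controller has stored, its conditional probability of visiting $0$ by time $i+D$ is at most

$$\sum_m\mathbb E\,G(A,y_{i-K}+z,m).\tag{5}$$

For fixed $i$ and $m$, consider the following test on input $(A,z)$. Simulate the first $i-K$ calls, add $z$ to the state and overwrite the memory with $m$. Simulate $D$ further calls, and accept if $0$ is visited at or after the addition. Rounding $\varepsilon$ to $n$ bits changes the acceptance probability by at most $2^{-\Omega(n)}$. The test is then a randomised circuit of size $n^{O(a)}$, and its coins can be fixed without reducing its advantage. Choose $g>2a+1$ so that its size is at most $n^g$.

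On uniform $z$, the test accepts with probability at most $2^{-n/2}$. By Assumption 1, each term of (5) is therefore at most $n^{-g}+2^{-\Omega(n)}$. Summing over $i$ and $m$ bounds the probability of the third event by

$$H2^\mu\bigl(n^{-g}+2^{-\Omega(n)}\bigr)=o(1).\qquad∎$$
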